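\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\renewcommand{\qedsymbol}{\rule{5pt}{5pt}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\head}[1]{\vspace{4.0mm}\noindent{\bf #1:}}
\title{\bf From Weak to Strong Bounds on the Efron-Stein Variance Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a measurable function of $n$ independent random variables, with two-sided Efron-Stein variance proxy $V$. We show that if $E(\sqrt V-v)_+\le\eta\lambda$, where $0<\eta<1$, then outside a set of probability at most $C\eta^{1-Cv^2/\lambda^2}$ the function $f$ coincides with one whose variance proxy is at most $\lambda^2$ at every point. The constant $C$ is absolute. In particular an exponentially small mean excess can be removed on an exponentially small set, with $\lambda$ a fixed multiple of $v$.
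\end{abstract}

\section*{Introduction}

Let $(\Omega,P)$ be the product of probability spaces $(S_i,\Sigma_i,P_i)$, $1\le i\le n$, and write $x^{i,y}$ for the point $x$ with its $i$-th entry replaced by $y$. The {\it Efron-Stein variance proxy} of a measurable $f:\Omega\to\mathbb R$ is
\[ |\nabla f|^2(x)=\sum_{i=1}^n\int\big(f(x)-f(x^{i,y})\big)^2\,P_i(dy). \]
By a {\it strong} bound we mean an inequality $|\nabla f|\le\lambda$ valid at every point. By a {\it weak} bound at level $v$ we mean an upper bound on the mean excess $E(|\nabla f|-v)_+$. A strong bound for a function $g$ gives sub-Gaussian concentration $[4]$,
\begin{equation}\label{blm}
P\{|g-Eg|>t\}\le 2e^{-t^2/4\lambda^2},
\end{equation}
and it survives fixing any set of coordinates at any values.

In applications one often has only a weak bound. Crowe $[7]$ proves that weak uniform Glivenko-Cantelli classes are strong by studying a measurable cover whose differences are bounded only almost surely. He applies an inequality of Kutin $[10]$ for functions that are {\it weakly difference-bounded by} $(b,d,\delta)$. This means that changing one coordinate never moves $f$ by more than $b$, and that resampling any given coordinate moves it by more than $d$ with probability at most $\delta$. His argument raises a structural question. Are functions with weak bounds really more general, or are they just functions with strong bounds that have been altered on a small set?

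This paper shows that the second is true. If $E(|\nabla f|-v)_+\le\eta\lambda$ with $0<\eta<1$, then there is a function $g$ with
\[ |\nabla g|\le\lambda\ \text{ everywhere},\qquad P\{f\ne g\}\le C\eta^{\,1-Cv^2/\lambda^2}, \]
where $C$ depends neither on $n$ nor on the spaces. Here are three special cases.
\begin{itemize}
\item For $v=0$, the exceptional probability is of order at most $E|\nabla f|/\lambda$.
\item For every $p\ge1$ one can take $\lambda=C\|\,|\nabla f|\,\|_p$ and exceptional probability $e^{-p}$, with $C$ independent of $p$.
\item Under Kutin's condition with $\delta>0$, for any $0<\epsilon<1$ one can take $\lambda^2=Cnd^2/\epsilon$ and exceptional probability $C(\delta b^2/d^2)^{1-\epsilon}$. The latter contains no factor $n$.
\end{itemize}

Earlier work on weak bounds mostly concerns tails and moments $[3],[10],[12]$. Combes $[6]$ does replace $f$ by a function with bounded differences, but he assumes the Lipschitz inequality between all pairs of points of a large set. The dimension reduction theorem of Chakrabarty, Dixit, Jha and Seshadhri $[5]$ produces such replacements on grids. It treats each coordinate difference separately, and its error is a sum over the coordinates. In Euclidean space, results of our type are known as Lipschitz truncation $[1]$. The closest dimension-free result I know is that of Ambrosio, Bru\`e and Trevisan $[2]$, for gradients in $L^p$, $1<p<\infty$, on Gaussian spaces, and for $p=2$ on $RCD(K,\infty)$ spaces. The arguments in $[1],[2],[5],[6]$ all rest on inequalities between pairs of points. A bound on the variance proxy is not a condition on pairs, so it needs a different construction.

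The proof first makes $f$ harmonic where its gradient is large. This gives a strong bound, but at the price of a factor $\sqrt{\log(1/\eta)}$ in the level. That factor is then removed by repeatedly halving the bound, using Whitney's idea of smoothing at a variable scale. The maximal function in Lemma 1 is of the kind used in $[2]$, and the reversed martingale in Lemma 3 is Rota's $[11]$. Equations imposed only where the gradient is large, as in Lemma 4, are studied in the continuum in $[9]$.

\section*{Background Material}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. In this section every $S_i$ is finite and all its points have positive mass.

It is convenient to have translations available. Cutting the $i$-th circle into arcs of lengths $P_i\{y\}$ gives a measure preserving map from the torus $\mathbb T^n$ onto $\Omega$. We use it to view functions on $\Omega$ as step functions on $\mathbb T^n$. The functions in the statements of the lemmas are functions on $\Omega$, while some auxiliary functions in the proofs live only on $\mathbb T^n$.

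Let $\nu$ be the sum of the Haar probabilities of the $n$ coordinate circles, and put
\[ D_zf(x)=f(x)-f(x+z),\qquad \Delta f=\int D_zf\,d\nu,\qquad |\nabla^\pm f|^2=\int (D_zf)_\pm^2\,d\nu . \]
Then $|\nabla f|^2=\int (D_zf)^2d\nu=|\nabla^+f|^2+|\nabla^-f|^2$. The operator $\Delta$ is a sum of $n$ commuting orthogonal projections, and its kernel is the constants. The operators
\[ Q_t=e^{-t\Delta},\qquad R_s=(I+s\Delta)^{-1} \]
are convolutions with probability measures, and they map functions on $\Omega$ to functions on $\Omega$. We have $Q_tf(x)=E_xf(X_t)$, where $X$ is the random walk whose jumps form a Poisson process of intensity $dt\times\nu$. This walk is reversible, and its image in $\Omega$ is an irreducible Markov chain. Finally, set
\[ Mf=\sup_{s>0}R_sf,\qquad Y_v(f)=E\big[\,|\nabla f|^2;\ |\nabla f|>v\,\big], \]
\[ Tf=\sup_{s\in4^{\mathbb Z}}s^{-1/2}\max\big(|f-R_sf|,\,|f-Q_sf|\big). \]
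For each $x$, the map $f\mapsto Tf(x)$ is a finite seminorm on functions on $\Omega$, and so it is continuous.

\head{Proposition}
\begin{itemize}
\item[(a)] $2E[f\Delta g]=E\int D_zf\,D_zg\,d\nu$ and $E|\nabla^+f|^2=E|\nabla^-f|^2$. Also $E|\nabla f|^2\le2E[\,|\nabla f|^2;f\ne0]$.
\item[(b)] $|\nabla Q_tf|\le Q_t|\nabla f|$ and $Q_tf^2-(Q_tf)^2\le t\,Q_t|\nabla f|^2$.
\item[(c)] The condition $|\nabla^+f|\le\Lambda$ is preserved by finite valued pointwise suprema, and $|\nabla^-f|\le\Lambda$ by finite valued pointwise infima.
\item[(d)] $P\{Mf\ge a\}\le Ef/a$ for $f\ge0$ and $a>0$.
\end{itemize}

\noindent
These facts are standard. Part (a) holds because $(x,z)\mapsto(x+z,-z)$ preserves $P\times\nu$. Part (b) follows from Minkowski's inequality and the identity $\frac{d}{ds}Q_s(Q_{t-s}f)^2=Q_s|\nabla Q_{t-s}f|^2$. For (c), compare with a member of the family that nearly attains the supremum at the given point. Part (d) follows from the maximal ergodic inequality for $Q_t$ $[8,\text{ VIII.7}]$, since $R_s$ is a mixture of time averages of $Q_t$.

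\head{Lemma 1} For $v\ge0$ and $a>0$,
\[ P\{Tf>a\}\le Ce^{-ca^2/v^2}+Ca^{-2}Y_v(f). \]
Here and below such an exponential is read as $0$ when $v=0$.

\head{Proof} Call a bounded measurable $F(x,z)$ a {\it field} if $F(x+z,-z)=-F(x,z)$. Put $\dv F=\int F\,d\nu$ and $|F|^2=\int F^2d\nu$, and let $\|F\|_p$ be the $L^p$ norm of $|F|$. Convolutions in $x$ map fields to fields and commute with $\dv$. Also $2E[\psi\dv F]=E\int F\,D_z\psi\,d\nu$.

Let $p\ge2$, $w=R_u\dv F$ and $\psi=|w|^{p-2}w$. We can write $D_z\psi=\kappa D_zw$ with
\[ 0\le\kappa\le(p-1)\big(|w(x)|^{p-2}+|w(x+z)|^{p-2}\big). \]
Multiplying $w+u\Delta w=\dv F$ by $\psi$ and integrating gives
\[ E|w|^p=\frac12E\!\int\!\kappa\big(F\,D_zw-u(D_zw)^2\big)d\nu\le\frac1{8u}E\!\int\!\kappa F^2d\nu\le\frac p{4u}E\big[|w|^{p-2}|F|^2\big]. \]
By H\"older's inequality,
\begin{equation}\label{single}
\|\sqrt u\,R_u\dv F\|_p\le\tfrac12\sqrt p\,\|F\|_p .
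\end{equation}

Let $A_s$ be either $R_s$ or $s^{-1}\int_0^sQ_t\,dt$. Then $s\Delta A_s$ is $I-R_s$ or $I-Q_s$. Since $A_s(I-R_u)=(u/s)R_u\,s\Delta A_s$, this operator has norm at most $2\min(1,u/s)$ on $L^p$. Put $F_u=R_u(I-R_u)F$. As $\dv F$ has mean zero and $\int_0^\infty\tau(1+\tau)^{-4}d\tau=1/6$, the spectral theorem gives
\[ \dv F=6\int_0^\infty(I-R_u)R_u\dv F_u\,\frac{du}u,\qquad\int_0^\infty\|F_u\|_2^2\,\frac{du}u\le\|F\|_2^2 . \]
Together with (\ref{single}) this yields
\[ \|\sqrt s\,A_s\dv F\|_p\le6\sqrt p\int_0^\infty\min\big(\sqrt{s/u},\sqrt{u/s}\,\big)\|F_u\|_p\,\frac{du}u . \]
The minimum has integral $4$ against $du/u$, and sum at most $4$ over $s\in4^{\mathbb Z}$. Let $F^*$ be the supremum of $|\sqrt sA_s\dv F|$ over these $s$ and both choices of $A_s$. Jensen's inequality and $\|F_u\|_\infty\le2\|F\|_\infty$ give
\begin{equation}\label{multi}
E(F^*)^p\le2(24\sqrt p)^p\int_0^\infty\|F_u\|_p^p\,\frac{du}u\le(Cp)^{p/2}\|F\|_\infty^{p-2}\|F\|_2^2 .
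\end{equation}

Now $Tf=(Df)^*$. Write $Df=F'+F''$, where $F'$ is the restriction of $Df$ to those $(x,z)$ for which $|\nabla f|\le v$ at both $x$ and $x+z$. Both terms are fields, $|F'|\le v$, and $\|F''\|_2^2\le2Y_v(f)$. Apply (\ref{multi}) and Markov's inequality to $F''$ with $p=2$, and to $F'$ with $p$ a small multiple of $a^2/v^2$. If that $p$ is less than $2$ the claim is trivial. $\qedsymbol$

\vspace{4.0mm}\noindent
The next lemma takes the place of Lipschitz extension. Given $h$ and $\Lambda>0$, part (c) of the Proposition provides a least function $\hat h\ge h$ on $\Omega$ with $|\nabla^-\hat h|\le\Lambda$.

\head{Lemma 2} We have $\max|\nabla^+\hat h|\le\max|\nabla^+h|$. Consequently:
\begin{itemize}
\item[(a)] If $h\le k$, $|\nabla^+h|\le\Lambda$ and $|\nabla^-k|\le\Lambda$, then $h\le\hat h\le k$ and $|\nabla\hat h|\le\sqrt2\Lambda$.
\item[(b)] If $h\ge0$ and $|\nabla^+h|\le\Lambda/2$, then $P\{\hat h>0\}\le\frac43P\{h>0\}$.
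\end{itemize}

\head{Proof} Let $Z=\{\hat h=h\}$. Off $Z$ we have $|\nabla^-\hat h|=\Lambda$, because otherwise one value of $\hat h$ could be lowered. Fix a bounded measurable $a(z)\ge0$ with $\int a^2d\nu\le1$, and put $\Phi=\int a(z)D_z\hat h\,d\nu(z)$. On $Z$ we have $D_z\hat h\le D_zh$, so $\Phi\le\max|\nabla^+h|$ there.

For $x\notin Z$ let $b_x(y)=(\hat h(x+y)-\hat h(x))_+$, which has norm $\Lambda$ in $L^2(\nu)$. Exchanging the integrals and using Cauchy-Schwarz,
\[ \int b_x(y)\big(\Phi(x+y)-\Phi(x)\big)d\nu(y)\ge\int a(z)\big(\Lambda^2-\Lambda|\nabla^-\hat h|(x+z)\big)d\nu(z)\ge0 . \]
So $\Phi(x)$ is at most an average of $\Phi$ over points where $\hat h$ is strictly larger. As $\hat h$ takes finitely many values, downward induction gives $\Phi\le\max|\nabla^+h|$ everywhere. The supremum over $a$ gives the first claim, and (a) follows.

In (b), $|\nabla^+\hat h|$ vanishes where $\hat h=0$. Hence
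\[ \Lambda^2P\{\hat h>h\}\le E|\nabla^-\hat h|^2=E|\nabla^+\hat h|^2\le\tfrac14\Lambda^2P\{\hat h>0\}, \]
and it remains to note that $P\{\hat h>0\}\le P\{\hat h>h\}+P\{h>0\}$. $\qedsymbol$

\vspace{4.0mm}\noindent
We also need a slowly varying scale above which the walk is unlikely to be found in a given small set.

\head{Lemma 3} Let $0<\beta\le1/4$ and $N\ge2\log(1/\beta)$, and let $B\subset\Omega$ have $P(B)<\beta$. There is a function $\rho\ge0$ with
\[ |\nabla^-\rho|\le C/\sqrt N,\qquad P\{\rho>0\}\le e^NP(B)/\beta, \]
such that $Q_{4^j}1_B(x)\le2\beta$ for every integer $j$ with $2^j\ge\rho(x)/2$.

\head{Proof} Put $t_i=4^i/2$. Call an integer $i$ {\it bad} for a path of the walk if $Q_{t_i}1_B(X_{t_i})>\beta$. Since $Q_t1_B\to P(B)$ uniformly, large integers are never bad. Let $\phi_i(x)$ be the probability, starting from $x$, that $i$ is the largest bad integer, and let $F_j=\sum_{i\ge j}\phi_i\le1$. By the Markov property $\phi_i=Q_{t_i}\psi_i$ with $0\le\psi_i\le1$, and
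\[ Q_{4^j}1_B\le\beta+F_j . \]
For the stationary walk, $Q_t1_B(X_t)$ is the conditional probability of $X_0\in B$ given $(X_u)_{u\ge t}$. Doob's inequality therefore gives $E\sup_jF_j\le P(B)/\beta$. Define
\[ \theta_j=\max(F_j,e^{-N}),\qquad L_j=1+N^{-1}\log\theta_j\in[0,1],\qquad\sigma=\sup_j2^jL_j^2, \]
and $\rho=8\sigma$. If $\rho(x)>0$ then $\sup_jF_j(x)>e^{-N}$, which gives the bound on $P\{\rho>0\}$. If $2^j\ge\rho(x)/2$ then $L_j(x)\le1/2$, so $F_j(x)\le e^{-N/2}\le\beta$. It remains to estimate $|\nabla^-\sigma|$.

Fix $x$, and put
\[ y_i=\frac{\phi_i(x)}{\theta_i(x)},\qquad\ell_i(z)=\log\Big(1+\frac{(\phi_i(x+z)-\phi_i(x))_+}{\theta_i(x)}\Big). \]
Then $y_i\le1$ and $\sum_iy_i\le\int_0^1du/\max(u,e^{-N})=N+1$. We claim that
\begin{equation}\label{ell}
4^i\int(\ell_i^2+\ell_i^4)\,d\nu\le CNy_i .
\end{equation}
If $\phi_i(x)=0$ then $\psi_i=0$ by irreducibility, and there is nothing to prove. Otherwise let $r(z)=\phi_i(x+z)/\phi_i(x)$, and reweight the law of the walk from $x$ by the density $\psi_i(X_{t_i})/\phi_i(x)\le1/\phi_i(x)$. By Mecke's formula, the jumps made before time $t_i$ then have mean measure $t_ir\,d\nu$. Apply Jensen's inequality to the exponential of the sum of a bounded function $w$ over these jumps. This gives the familiar entropy bound
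\[ t_i\int wr\,d\nu\le\log\frac1{\phi_i(x)}+t_i\int(e^w-1)\,d\nu . \]
Take $w=\log(1+u)$ with $u=(r-1)_+$. Since $(1+u)\log(1+u)-u\ge\frac12u\log(1+u)$, we get
\[ t_i\int u\log(1+u)\,d\nu\le2\big(N+\log(1/y_i)\big). \]
Now $\ell_i=\log(1+y_iu)$, so $\ell_i^2+\ell_i^4\le Cy_iu\min(1,y_iu)$. By concavity, $\log(1+u)\ge\min(1,y_iu)\log(1+1/y_i)$. These three inequalities give (\ref{ell}).

Let $m_j=\sum_{i\ge j}\ell_i$. By (\ref{ell}) and the inequalities of Minkowski and Young,
\[ 4^j\int m_j^2\,d\nu\le CN,\qquad\sum_j4^j\int m_j^4\,d\nu\le C\sum_i4^i\int\ell_i^4\,d\nu\le CN^2 . \]
Since $\theta_j\ge\theta_i$ for $i\ge j$, we have $L_j(x+z)\le L_j(x)+m_j(z)/N$. Only indices in $J=\{j:2^j>\sigma(x)\}$ can make $\sigma(x+z)$ exceed $\sigma(x)$. Thus
\[ (\sigma(x+z)-\sigma(x))_+^2\le\sum_{j\in J}4^j\Big(\frac{2L_j(x)m_j(z)}N+\frac{m_j(z)^2}{N^2}\Big)^2 . \]
Finally $\sum_{j\in J}L_j(x)^2\le\sum_{j\in J}2^{-j}\sigma(x)\le2$. Integrating in $z$ gives $|\nabla^-\sigma|^2\le C/N$. $\qedsymbol$

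\vspace{4.0mm}\noindent
For the next two lemmas put $Wg=4(Tg)^2+2M(|\nabla g|^2)$.

\head{Lemma 4} If $\Delta g=0$ on $\{Wg>1\}$, then $|\nabla g|\le11$ everywhere.

\head{Proof} We may assume that $\{Wg\le1\}$ is nonempty, since otherwise $g$ is constant. Let $A=\{|\nabla g|\le1\}$ and $w_s=g-R_sg$, for $s\in4^{\mathbb Z}$. On $\{Wg\le1\}$ we have $|w_s|\le\sqrt s/2$ and $R_s1_A\ge1/2$. In particular $A$ is nonempty. On $\{Wg>1\}$ we have $(I+s\Delta)w_s=s\Delta g=0$, so there $\phi=\pm w_s-\sqrt sR_s1_A$ satisfies $\phi+s\Delta\phi\le0$. Hence $\phi$ cannot have a positive maximum, and
\begin{equation}\label{ws}
|w_s|\le\sqrt s\,R_s1_A\quad\text{everywhere.}
\end{equation}

Fix a step function $a(z)$ with $\int a^2d\nu=1$. It suffices to show that $F=\int aD_zg\,d\nu$ is at most $11$. We smooth each direction at its own scale. Where $a(z)\ne0$, choose $s=s(z)\in4^{\mathbb Z}$ with $a^2/4<s\le a^2$. With all integrals taken over $\{a\ne0\}$, put
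\[ G=\int a\,D_zR_sg\,d\nu, \]
\[ \Phi(x)=G(x)+2\int s\big(R_s1_A(x)+R_s1_A(x+z)\big)d\nu+2\cdot1_A(x). \]
By (\ref{ws}), $|F-G|\le2\int|a|\sqrt s\,d\nu\le2$. Therefore $F-2\le\Phi\le F+8$, and $\Phi\le9$ on $A$. Using (\ref{ws}) again,
\[ \Delta G(x)=\int\frac as\,D_zw_s(x)\,d\nu\le2\int\big(R_s1_A(x)+R_s1_A(x+z)\big)d\nu . \]
Since $s\Delta R_s=I-R_s$, it follows for $x\notin A$ that
\[ \Delta\Phi(x)\le2\int1_A(x+z)\,d\nu+2\Delta1_A(x)\le0 . \]
So $\Phi(X_t)$ is a bounded submartingale until the walk enters $A$, which it does almost surely. Hence $\Phi\le9$ everywhere, and $F\le11$. $\qedsymbol$

\head{Lemma 5} There is an absolute constant $c_1>0$ with the following property. For every $f$, every $b>0$ and every $0\le v\le c_1b$, there is a $g$ with $|\nabla g|\le b$ and
\[ P\{f\ne g\}+b^{-2}Y_{2v}(g)\le C\Big(b^{-1}E(|\nabla f|-v)_++e^{-c_1b^2/v^2}\Big). \]

\head{Proof} By scaling take $b=11$. For $m:\Omega\to[0,L]$, the maximum principle shows that $g+m\Delta g=f$ has a unique solution $g_m$, and that $\max|g_m|\le\max|f|$. The solution depends continuously on $m$. By Brouwer's theorem the map
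\[ m\mapsto\min\big(L,(m+Wg_m-1)_+\big) \]
has a fixed point. For this $m$ we have $m=0$ where $Wg_m<1$, and $m=L$ where $Wg_m>1$. Also $(f-g_m)\Delta g_m\ge0$. Letting $L\to\infty$ along a subsequence gives a function $g$ with
\[ g=f\text{ on }\{Wg<1\},\qquad\Delta g=0\text{ on }\{Wg>1\},\qquad(f-g)\Delta g\ge0 . \]
By Lemma 4, $|\nabla g|\le11$.

Let $O=\{Wg\ge1\}$ and $\xi=(|\nabla f|-v)_+$. Let $\omega(x)^2$ be the integral of $(D_zg(x))^2$ over those $z$ for which $x$ or $x+z$ lies in $O$. For all other pairs $(x,z)$ we have $D_zf=D_zg$. So the inequality $E\int D_zg\,D_z(f-g)\,d\nu\ge0$ gives
\[ E\omega^2\le2E\big[\,|\nabla f||\nabla g|;\,O\,\big]\le22\big(vP(O)+E\xi\big). \]
Moreover $|\nabla g|\le v+\xi+\omega$. Where $|\nabla g|>2v$ this implies $|\nabla g|\le2\xi+2\omega$, and hence $|\nabla g|^2\le44\xi+4\omega^2$. Therefore
\[ Y_{2v}(g)\le C\big(E\xi+vP(O)\big). \]
On $O$, either $Tg>1/3$ or $M(|\nabla g|^2)\ge1/4$. When $4v^2\le1/8$, Lemma 1 and part (d) of the Proposition therefore give
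\[ P(O)\le Ce^{-c/v^2}+CY_{2v}(g). \]
For small enough $c_1$ the term $vP(O)$ can be absorbed, and the lemma follows. $\qedsymbol$

\head{Lemma 6} There is an absolute constant $0<\beta\le1/4$ with the following property. If $b>0$, $|\nabla f|\le b$ and $N\ge\beta^{-2}$, then there is a $g$ with $|\nabla g|\le b/2$ and
\[ P\{f\ne g\}\le Ce^N\Big(P\{|\nabla f|>\beta b\}+P\{Tf>\beta b\sqrt N\}\Big). \]

\head{Proof} Take $b=1$, and put $\kappa=\beta\sqrt N\ge1$ and $U_j=Q_{4^j}$. We fix $\beta$ at the end, and until then constants do not depend on it. The function
\[ q_0=\sup_j\big(|f-U_jf|-\kappa2^j\big)_+ \]
has $|\nabla^+q_0|\le2$ and vanishes where $Tf\le\kappa$. Lemma 2 with $\Lambda=4$ gives $q\ge q_0$ with $|\nabla^+q|\le2$, $|\nabla q|\le5$ and $P\{q>0\}\le\frac43P\{Tf>\kappa\}$. In particular $E|\nabla q|^2\le8P\{q>0\}$. So the set
\[ B=\{|\nabla f|>\beta\}\cup\{|\nabla q|>\beta\}\cup\{q>0\} \]
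satisfies
\begin{equation}\label{PB}
P(B)\le P\{|\nabla f|>\beta\}+C\beta^{-2}P\{Tf>\kappa\}.
\end{equation}
If $P(B)\ge\beta$ then $g=0$ will do. Otherwise take $\rho$ from Lemma 3.

Call $j$ {\it admissible} at $x$ if $2^j\ge\rho(x)/2$. For such $j$ we have $U_j1_B(x)\le2\beta$, so part (b) of the Proposition gives
\begin{equation}\label{adm}
|\nabla U_jf|(x)\le3\beta,\qquad|\nabla U_jq|(x)\le11\beta,\qquad U_jq(x)\le8\cdot2^j .
\end{equation}
The last inequality holds because $q(X_{4^j})$ has variance at most $25\cdot4^j$ and vanishes with probability at least $1/2$. When $\rho(x)=0$ we also allow $j=-\infty$, with $U_{-\infty}=I$, and (\ref{adm}) persists in the limit. The identity $U_if-U_jf=U_i(f-U_jf)-U_j(f-U_if)$ shows that at every point, and for all $i,j$,
\begin{equation}\label{ij}
|U_if-U_jf|\le\kappa(2^i+2^j)+U_iq+U_jq .
\end{equation}

Define $f_r$ for $r\ge0$ by $f_0=f$, $f_{2^j}=U_jf$, and linear interpolation in $r$. By (\ref{adm}) and (\ref{ij}), the map $r\mapsto f_r(x)$ is $K$-Lipschitz on $[\rho(x),\infty)$, where $K=27\kappa$. Set
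\[ h(x)=f_{\rho(x)}(x)-K\rho(x),\qquad k(x)=f_{\rho(x)}(x)+K\rho(x). \]
We estimate $|\nabla^+h|$ at a point $x$. Write $r=\rho(x)$ and $r'=\rho(x+z)$. Let $J=\{i:r/2\le2^i\le8r\}$, or $J=\{-\infty\}$ if $r=0$. This set has at most five elements, all admissible at $x$. Hence
\[ \omega(z)=\sum_{i\in J}\big(|D_zU_if(x)|+|D_zU_iq(x)|\big) \]
has norm at most $70\beta$ in $L^2(\nu)$. There are three cases.

If $r'\le r$, the Lipschitz property at $x+z$ gives $h(x+z)\ge f_r(x+z)-Kr$. So $D_zh(x)\le D_zf_r(x)\le\omega(z)$.

If $r<r'\le4r$, then $f_{r'}$ is an average of functions $U_if$ with $i\in J$. The Lipschitz property at $x$ gives
\[ D_zh(x)=D_zf_{r'}(x)+(f_r-f_{r'})(x)+K(r'-r)\le\omega(z)+2K(r'-r). \]

If $r'>4r$, we write instead
\[ D_zh(x)=D_zf_r(x)+(f_r-f_{r'})(x+z)+K(r'-r). \]
Here $f_r$ is an average of functions $U_if$ with $i\in J$. Also $f_{r'}$ is an average of functions $U_jf$ with $j$ admissible at $x+z$ and $2^j\le2r'$. For such $i$ and $j$, (\ref{adm}) gives
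\[ U_jq(x+z)\le16r',\qquad U_iq(x+z)\le8\cdot2^i+|D_zU_iq(x)|. \]
So (\ref{ij}) at $x+z$ gives $D_zh(x)\le\omega(z)+C\kappa r'$, and in this case $r'\le\frac43(r'-r)$.

In every case $D_zh(x)\le\omega(z)+C\kappa(r'-r)_+$. Therefore
\[ |\nabla^+h|\le70\beta+C\kappa|\nabla^-\rho|\le C\beta . \]
The same argument for $-f$ gives $|\nabla^-k|\le C\beta$. Now fix $\beta$ so that these bounds are at most $1/4$. Lemma 2(a) gives a $g$ with $h\le g\le k$ and $|\nabla g|\le1/2$. On $\{\rho=0\}$ we have $h=k=f$. Thus $P\{f\ne g\}\le e^NP(B)/\beta$, and (\ref{PB}) completes the proof. $\qedsymbol$

\section*{Main Result}

The spaces $(S_i,\Sigma_i,P_i)$ are now arbitrary.

\head{Theorem} There is an absolute constant $C_0\ge1$ with the following property. Let $f:\Omega\to\mathbb R$ be measurable, let $v\ge0$, $\lambda>0$ and $0<\eta<1$, and suppose that
\[ E(|\nabla f|-v)_+\le\eta\lambda . \]
Then there is a bounded measurable $g$ with $|\nabla g|\le\lambda$ at every point and
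\[ P\{f\ne g\}\le C_0\,\eta^{\,1-C_0v^2/\lambda^2}. \]

\head{Proof} Suppose first that the spaces are finite with positive masses, and scale so that $\lambda=1$. We may assume $v\le\min(c_1,\beta/4)$, since otherwise the asserted bound is at least $1$ for large $C_0$. Let $m$ be the least nonnegative integer with
\[ c_14^m\ge v^2\log(1/\eta). \]
Lemma 5 with $b=2^m$ gives $g_m$ with
\[ |\nabla g_m|\le2^m,\qquad P\{f\ne g_m\}\le C\eta,\qquad Y_{2v}(g_m)\le C4^m\eta . \]
If $m=0$ we are done. Otherwise $4^m\le Cv^2\log(1/\eta)$. For $j=m,\dots,1$, obtain $g_{j-1}$ from $g_j$ by Lemma 6 with $b=2^j$ and $N=K4^{m-j}$, where $K\ge\beta^{-2}$ is an absolute constant chosen below. Then $|\nabla g_j|\le2^j$ for each $j$.

Put $\mu_j=\eta+P\{g_j\ne g_m\}$. By part (a) of the Proposition, $E|\nabla(g_j-g_m)|^2\le C4^m\mu_j$. Where $|\nabla g_j|>4v$ we have
\[ |\nabla g_j|\le2(|\nabla g_m|-2v)_++2|\nabla(g_j-g_m)|, \]
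and so $Y_{4v}(g_j)\le C4^m\mu_j$. Markov's inequality and Lemma 1 now give
\[ P\{|\nabla g_j|>\beta2^j\}\le C4^{m-j}\mu_j, \]
\[ P\{Tg_j>\beta\sqrt K\,2^m\}\le Ce^{-c\beta^2K4^m/v^2}+C\mu_j . \]
Choose $K$ so that also $c\beta^2K\ge c_1$. The exponential is then at most $\eta\le\mu_j$, and Lemma 6 yields $\mu_{j-1}\le\exp(C4^{m-j})\mu_j$. Since $\mu_m=\eta$,
\[ \mu_0\le\eta\exp(C4^m)\le\eta^{1-Cv^2}. \]
Thus $g=g_0$ has the required properties.

Now let the spaces be arbitrary. We may assume $\eta<1/2$. Since $E|\nabla f|<\infty$, resampling the coordinates one at a time shows that $f$ is integrable. Put $\epsilon=\lambda/(4\sqrt n)$. Functions that are constant on the cells of some product of finite partitions are dense in $L^1$. So there is such a partition for which the conditional expectation $\bar f$ of $f$ satisfies $P\{|f-\bar f|>\epsilon\}\le\eta$. After merging cells, we may suppose that in each coordinate all cells have positive mass.

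By the inequalities of Minkowski and Jensen, $|\nabla\bar f|$ is at most the conditional expectation of $|\nabla f|$. Hence $E(|\nabla\bar f|-v)_+\le\eta\lambda$. Apply the finite case to $\bar f$ with parameters $v$, $\lambda/2$ and $2\eta$, and call the resulting function $\bar g$. Put
\[ g=\bar g+\max\big(-\epsilon,\min(\epsilon,f-\bar f)\big). \]
Then $|\nabla g|\le\lambda/2+2\epsilon\sqrt n=\lambda$ everywhere, and $P\{f\ne g\}\le P\{\bar f\ne\bar g\}+\eta$. Enlarging $C_0$ finishes the proof. $\qedsymbol$

\vspace{4.0mm}\noindent
The exponent of $\eta$ tends to $1$ as $\lambda/v$ grows, and for $v>0$ no exponent above $1$ is possible. To see this, take $n=1$ and $f=3\lambda1_A$ with $P(A)$ small. The hypothesis holds with $\eta=3P(A)$. Any $g$ with $|\nabla g|\le\lambda$ stays within $\lambda$ of its mean, so $P\{f\ne g\}\ge P(A)$. I do not know whether the exponent can be taken to be exactly $1$ when $\lambda$ is a large fixed multiple of $v$.

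\head{Corollary 1}
\begin{itemize}
\item[(a)] If $1\le p<\infty$ and $0<\|\,|\nabla f|\,\|_p<\infty$, there is a $g$ with $|\nabla g|\le C\|\,|\nabla f|\,\|_p$ everywhere and $P\{f\ne g\}\le e^{-p}$.
\item[(b)] If $f$ is weakly difference-bounded by $(b,d,\delta)$ with $b,d,\delta>0$, and $0<\epsilon<1$, there is a $g$ with $|\nabla g|^2\le C_0nd^2/\epsilon$ everywhere and $P\{f\ne g\}\le C_0(\delta b^2/d^2)^{1-\epsilon}$.
\end{itemize}

\head{Proof} For (a), let $K=(eC_0)^2$ and $v=K\|\,|\nabla f|\,\|_p$. Then $E(|\nabla f|-v)_+\le K^{-p}v$. Apply the Theorem with $\lambda^2=2C_0v^2$ and $\eta=K^{-p}$.

For (b), let $v=d\sqrt n$. We have $|\nabla f|^2\le v^2+b^2Z$ with $Z\ge0$ and $EZ\le n\delta$. Hence
\[ E(|\nabla f|-v)_+\le b^2n\delta/v=v\,\delta b^2/d^2 . \]
Apply the Theorem with $\lambda^2=C_0v^2/\epsilon$ and $\eta=\delta b^2/d^2$. If $\eta\ge1$ the claim is trivial. $\qedsymbol$

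\vspace{4.0mm}\noindent
We end by returning to weak and strong uniform laws, now for arbitrary statistics and an arbitrary family of distributions.

\head{Corollary 2} Let $\mathcal P$ be any family of probability measures on $(S,\Sigma)$, and let $f_{n,P}:S^n\to\mathbb R$ be measurable. Suppose that under $P^n$, for all $n$ and all $P\in\mathcal P$,
\[ E(|\nabla f_{n,P}|-v_n)_+\le\eta_nv_n, \]
where $v_n,\eta_n>0$, $v_n^2\log n\to0$, and $\sum_n\eta_n^\theta<\infty$ for some $0<\theta<1$. If $\sup_{P\in\mathcal P}P^n\{|f_{n,P}|>\epsilon\}\to0$ for every $\epsilon>0$, then for every $\epsilon>0$
\[ \lim_{n\to\infty}\sup_{P\in\mathcal P}P^\infty\Big\{\sup_{k\ge n}|f_{k,P}|>\epsilon\Big\}=0 . \]

\head{Proof} For large $n$ apply the Theorem with $\lambda_n^2=C_0v_n^2/(1-\theta)$, obtaining $g_{n,P}$. By (\ref{blm}),
\[ P^n\{|f_{n,P}-Eg_{n,P}|>\epsilon/3\}\le2e^{-\epsilon^2/36\lambda_n^2}+C_0\eta_n^\theta . \]
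The right side is summable and does not depend on $P$. Uniform convergence in probability forces $|Eg_{n,P}|\le2\epsilon/3$ for all $P$ once $n$ is large. A union bound over $k\ge n$ gives the result. $\qedsymbol$

\vspace{4.0mm}\noindent
The theorem of $[7]$ is the case in which $f_{n,P}$ is the measurable cover of the largest deviation between empirical and true means over a weak uniform Glivenko-Cantelli class. The almost sure difference bounds established there show that the excess vanishes when $v_n$ is a suitable multiple of $n^{-1/2}$.

\section*{References}

\setlength{\parindent}{0pt}
\setlength{\parskip}{3mm}

[1] E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations (1984). {\it Archive for Rational Mechanics and Analysis} {\bf 86}, 125--145.

[2] L. Ambrosio, E. Bru\`e, and D. Trevisan, Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces (2018). arXiv:1712.06315.

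[3] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, Moment inequalities for functions of independent random variables (2005). {\it Annals of Probability} {\bf 33}, 514--560.

[4] S. Boucheron, G. Lugosi, and P. Massart, Concentration inequalities using the entropy method (2003). {\it Annals of Probability} {\bf 31}, 1583--1614.

[5] D. Chakrabarty, K. Dixit, M. Jha, and C. Seshadhri, Property testing on product distributions: optimal testers for bounded derivative properties (2014). arXiv:1404.0718.

[6] R. Combes, An extension of McDiarmid's inequality (2015). arXiv:1511.05240.

[7] S.R. Crowe, Equivalence of weak and strong uniform Glivenko-Cantelli classes (2023). arXiv:2311.06324.

[8] N. Dunford and J.T. Schwartz, Linear Operators, Part I (1958). {\it Interscience}.

[9] C. Imbert and L. Silvestre, Estimates on elliptic equations that hold only where the gradient is large (2016). {\it Journal of the European Mathematical Society} {\bf 18}, 1321--1338.

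[10] S. Kutin, Extensions to McDiarmid's inequality when differences are bounded with high probability (2002). Technical Report TR-2002-04, {\it Department of Computer Science, University of Chicago}.

[11] G.-C. Rota, An ``Alternierende Verfahren'' for general positive operators (1962). {\it Bulletin of the American Mathematical Society} {\bf 68}, 95--102.

[12] L. Warnke, On the method of typical bounded differences (2012). arXiv:1212.5796.

\end{document}
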